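# The Price of Second-Order Acceleration in Distributed Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a trusted curator, Newton-type methods reach the optimal private excess loss in far fewer iterations than gradient descent. We ask whether this speedup survives when the data is distributed, and answer the question for arbitrary protocols, with no restriction on local computation or on the form of the messages. Let $N=n\varepsilon^2$ for $n$ users under $\varepsilon$-local privacy, and let $N=\rho n^2$ for $n$ records split between two silos under $\rho$-zCDP. For convex losses with a Lipschitz Hessian in high dimension $d$, there is a phase transition at $N\approx d^2$. Below it, the optimal excess loss after $r$ rounds is $\Theta(r^{-2})$, and no protocol beats accelerated gradient descent, even on quadratics. Above it, the optimal excess loss is $\Theta(r^{-7/2})$, and this rate does not improve until $N$ is exponentially large. For strongly convex losses, the same threshold separates $\Theta(\log(1/\alpha))$ rounds from $\Theta(\log\log(1/\alpha))$ rounds. The threshold is located up to a factor polynomial in $r$. The lower bounds follow from a pointer-chasing theorem that holds over every compact group.

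## 1 Introduction

Given records $S_n=(z_1,\dots,z_n)$ and a loss $f(w,z)$ that is convex in $w\in\mathbb R^d$, private convex optimization asks for a differentially private approximate minimizer of $\ell(w)=\frac1n\sum_i f(w,z_i)$. The standard method is noisy gradient descent, which needs many iterations. When the records sit on different devices or in different institutions, each iteration is a round of communication, and rounds are often the scarcest resource.

Ganesh, Haghifam, Steinke and Thakurta [GHST23] proposed using curvature to reduce the number of iterations. For strongly convex losses, their private cubic Newton method reaches the optimal excess loss $\alpha$ with $O(\log\log(1/\alpha))$ evaluations of the gradient and Hessian. It relies on a curator who holds the exact Hessian. The alternative is to release a noisy Hessian [ABL21], which takes much more data than releasing a gradient.

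That cost might look avoidable. Users could send sketches of their Hessians, solutions of local subproblems, or messages unrelated to derivatives. Oracle lower bounds do not apply to such protocols, because each user knows its entire loss function.

*How many rounds does private convex optimization need when the protocol is arbitrary, and how much data does it take to beat first-order methods?*

We study two models: local privacy, and two silos whose conversation must be private. In both, the answer depends on one *effective budget* $N$, equal to $n\varepsilon^2$ and $\rho n^2$ respectively.

### 1.1 A Phase Transition for Convex Losses

Consider convex losses on the unit ball with bounded gradient, bounded Hessian and Lipschitz Hessian. Theorem 4.1 gives the minimax excess loss of $r$-round protocols for $d\ge\mathrm{poly}(r)$:

| Effective budget | Excess loss | Attained by |
|---|---|---|
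| $d\cdot\mathrm{poly}(r)\le N\le d^2/\mathrm{poly}(r)$ | $\Theta(r^{-2})$ | accelerated gradient descent |
| $d^2\cdot\mathrm{poly}(r)\le N\le e^{d/\mathrm{poly}(r)}$ | $\Theta(r^{-7/2})$ | accelerated Newton method with a noisy Hessian |

So second-order acceleration is possible essentially only when there is enough data to privatize the *whole* Hessian. In particular, in high dimension a protocol with the optimal sample complexity cannot be faster than first-order methods (Remark 4.2). For losses with a Lipschitz $p$-th derivative, we also obtain the tight rate $\Theta(r^{-(3p+1)/2})$ once $N\ge d^p\,\mathrm{poly}(r)$.

### 1.2 Tight Round Complexity for Strongly Convex Losses

For well-conditioned strongly convex losses, Theorem 5.1 shows that excess loss $\alpha$ takes $\Theta(\log(1/\alpha))$ rounds below the threshold. Above the threshold it takes

$$\Theta\left(\frac{\log(1/\alpha)}{\log(N/d^2)}+\log\log\frac1\alpha\right)$$

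rounds. Here the threshold is $N=d^2$ up to logarithmic factors.

**Technique.** Each hard instance encodes a chain $u_t=g_tu_{t-1}$ in a convex loss. One half of the data knows the odd-numbered maps, and the other half knows the even-numbered ones. Random rotations give quadratic instances and the threshold $d^2$. Random permutations of an exponentially large codebook give instances that stay hard at exponential budgets. A single inequality, Theorem 6.1, handles both cases. Its loss is additive in the number of rounds, which allows chains of polynomial length.

## 2 Related Work

Smith, Thakurta and Upadhyay [STU17] asked how much interaction locally private convex optimization needs. They proved lower bounds for algorithms that inspect the loss only near their query points. Dagan and Feldman [DF20] proved an exponential lower bound for all one-round protocols and left the multi-round case open. In distributed optimization, Arjevani and Shamir [AS15] proved multi-round lower bounds under a structural assumption on the algorithm, and an assumption-free bound for one round on quadratics. They asked for assumption-free bounds for several rounds. The lower bounds of [ACMT21, MN25] concern privatized gradient oracles.

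The exponents in our results are the known black-box ones [Nes04, MS13, ASS19]. What is new is that they bind every private protocol, and that a threshold in the amount of data decides which exponent applies. Our instances build on the chain functions of [Nes04, ASS19] and the odd–even split of [AS15]. Algorithm 1 is Monteiro–Svaiter acceleration [MS13] with the momentum damping of [CHJJS22]. We analyze it with constraints and inexact derivatives for completeness.

Pointer chasing over finite sets is classical [NW93]; see [MYZ24] for recent bounds. Joseph, Mao and Roth [JMR20] used it to separate rounds in sequentially interactive local privacy. Our proof conditions on independent posterior samples, an idea related to correlation rounding [RT12].

## 3 Preliminaries

Let $\mathcal W$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathrm{Proj}$ be the projection onto it. Tensors carry the multilinear operator norm. Logarithms are natural.

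Fix an integer $p\ge2$. The class $\mathcal F_p$ consists of the convex functions on $\mathcal W$ whose derivatives of orders $1,\dots,p$ have norm at most 1 and whose $p$-th derivative is 1-Lipschitz. The class $\mathcal F_{\rm sc}$ consists of the $\mu$-strongly convex members of $\mathcal F_2$, with $\mu=1/4$. We identify a record with its loss function. The excess loss of $\hat w\in\mathcal W$ is $\ell(\hat w)-\ell(w^\star)$, where $w^\star$ minimizes $\ell$ on $\mathcal W$. The symbols $c$ and $C$ denote sufficiently small and sufficiently large positive constants that depend only on $p$.

**Definition 3.1 (Protocols).** In each of $r$ rounds, all parties simultaneously publish a message of arbitrary length. A message may depend on the sender's data, its private coins, the public coins, and all messages from earlier rounds. The output is a function of the transcript $\Pi$ and the public coins.

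**Definition 3.2 (Privacy).** Two datasets are neighbouring if they differ in one record. We require the following for every value of the public coins.

- *Local model.* Each of $n$ parties holds one record and sends messages from a countable set. The transcript is $\varepsilon$-DP [DMNS06], with $\varepsilon\le1$. Set $N=n\varepsilon^2$.
- *Two-silo model.* Each of two parties holds $n/2$ records. The transcript is $\rho$-zCDP [BS16], with $\rho\le1$. That is, its laws on neighbouring datasets have Rényi divergence at most $\rho a$ at every order $a>1$. Set $N=\rho n^2$.

We assume that $n$ is even and $N\ge1$. A user may speak in every round. All our results hold in both models. The next two lemmas, proved in Appendix A, are the only places where the model matters.

**Lemma 3.3 (Private derivatives).** Suppose that the losses are in $\mathcal F_p$. A private protocol can release $J$ adaptively chosen derivatives $\nabla^k\ell(w)$, with $k\le p$ and $w\in\mathcal W$, so that the following holds given the past. Each estimate is unbiased and has error at most $CJd^{k/2}/\sqrt N$ with probability $1-e^{-d}$. For $k=1$, its mean squared error is at most $CJ^2d/N$.

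For the lower bounds, let $g=(g_1,\dots,g_T)$ have independent entries. Alice holds those of odd index and Bob those of even index. An *$H$-protocol* is a protocol between them, with private coins only, such that $I(g;\Pi)\le H$.

**Lemma 3.4 (Privacy limits information).** Let $z_A$ and $z_B$ be records determined by Alice's and Bob's inputs, and let $z_0$ be a fixed record. Let $\theta\in[1/n,1]$, and make each of the $n$ records *active* independently with probability $\theta$. Active records equal $z_A$ in the first half of the dataset and $z_B$ in the second half. The other records equal $z_0$. With its public coins fixed, an $r$-round private protocol on this dataset is an $r$-round $H$-protocol with $H=3\theta^2N$.

## 4 Round Complexity for the Class of Convex Functions

Algorithm 1 takes regularized steps on a noisy Taylor model. For $p=2$, these are cubic Newton steps [NP06] with a multiple of the identity added to the Hessian. When a step is long, the momentum is damped, which removes the need for a line search. Each iteration uses two rounds.

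> **Algorithm 1: Accelerated method with private derivatives**
>
> Input: number of iterations $K\ge36$. Set $x_0=v_0=0$, $A_0=1$ and $\kappa=36/K$. For $t=0,\dots,K-1$:
>
> 1. Set $\lambda=(\kappa/A_t)^{(p-1)/(p+1)}$. Let $a>0$ solve $\lambda a^2=A_t+a$, and set $y=(A_tx_t+av_t)/(A_t+a)$.
> 2. Release estimates $D_k$ of $\nabla^k\ell(y)$ for $k=1,\dots,p$. Set $\phi(x)=\sum_kD_k[x-y]^k/k!$.
> 3. Let $x'$ minimize $\phi(x)+\frac\lambda2\|x-y\|^2+\frac1{p+1}\|x-y\|^{p+1}$ over $\mathcal W$.
> 4. Release an estimate $\tilde G$ of $\nabla\ell(x')$. Set $\eta=\lambda/(\lambda+\|x'-y\|^{p-1})$.
> 5. Set $A_{t+1}=A_t+\eta a$ and $v_{t+1}=\mathrm{Proj}(v_t-\eta a\tilde G)$.
> 6. Set $x_{t+1}=\big((1-\eta)A_tx_t+\eta(A_t+a)x'\big)/A_{t+1}$.
>
> Output $x_K$.

Let $\mathrm{err}_r$ be the infimum, over private $r$-round protocols, of the worst-case expected excess loss on datasets from $\mathcal F_p$.

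**Theorem 4.1.** For every $r\ge1$, the following hold.

1. If $d\ge Cr^3$ and $N\le c\,d^2/(r^3\log 2r)$, then $\mathrm{err}_r\ge c\,r^{-2}$. This holds even if every loss is quadratic.
2. If $d\ge Cr^8\log 2N$, then $\mathrm{err}_r\ge c\,r^{-(3p+1)/2}$.
3. If $N\ge Cdr^5$, then $\mathrm{err}_r\le C\,r^{-2}$.
4. If $d\ge Cr^4$ and $N\ge Cd^pr^{3p-1}$, then $\mathrm{err}_r\le C\,r^{-(3p+1)/2}$.

The proof is in Appendix B. Taking $p=2$ gives the table in Section 1.1.

**Remark 4.2 (No acceleration at the optimal error).** With unlimited interaction, the optimal excess loss for convex losses is of order $\sqrt{d/N}$ [DJW13, BST14]. A protocol with the optimal sample complexity therefore reaches excess loss $\alpha$ at $N=O(d/\alpha^2)$. By Part 1, it needs $\Omega(\alpha^{-1/2})$ rounds whenever $d\ge C\alpha^{-7/2}\log(1/\alpha)$. With more data, $O(\alpha^{-2/7})$ rounds suffice.

**Remark 4.3 (Comparison with [AS15]).** The lower bounds use privacy only through the inequality $I(g;\Pi)\le3N$. They therefore also hold for two non-private machines that exchange $N$ bits in total. Part 1 shows that beating the first-order rate on quadratics takes $\Omega(d^2/(r^3\log2r))$ bits. This gives the assumption-free multi-round bound requested in [AS15].

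## 5 Round Complexity for the Class of Strongly Convex Functions

Let $R(\alpha)$ be the least number of rounds in which a private protocol attains expected excess loss at most $\alpha$ on every dataset from $\mathcal F_{\rm sc}$.

**Theorem 5.1.** Suppose that $d\ge C$, that $d\le N\le d^{\log d}$, and that $Cd\log^2(N)/N\le\alpha\le c$. Then

$$R(\alpha)=\begin{cases}\Theta\big(\log(1/\alpha)\big)&\text{if }N\le c\,d^2/\log^4N,\\[4pt]\Theta\left(\dfrac{\log(1/\alpha)}{\log(N/d^2)}+\log\log\dfrac1\alpha\right)&\text{if }N\ge C\,d^2\log^4N.\end{cases}$$

The proof is in Appendix C. The upper bounds are attained by noisy gradient descent and by Newton's method with a noisy Hessian.

**Remark 5.2 (Comparison with [GHST23]).** Take $N=d^a$ for a constant $a>1$, and take $\alpha=\tilde\Theta(d/N)$, the error attained in [GHST23, §4]. With one curator, $O(\log\log d)$ second-order oracle calls suffice for every $a$. Now split the same records between two silos. If $a>2$, the optimal number of rounds is $\Theta(\log\log d)$. If $a<2$, it is $\Theta(\log d)$. Thus the dimension-dependent cost that [GHST23] observed for Hessian perturbation is unavoidable for distributed protocols.

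## 6 Pointer Chasing over a Compact Group

Let a compact group $\mathbb G$ act on a standard Borel space $\Omega$ and preserve a probability measure $\gamma$. Let $\mathsf K$ be a Markov kernel on $\Omega$ that preserves $\gamma$ and commutes with the action. Let $g_1,\dots,g_T$ be independent and Haar distributed.

The first pointer $u_1$ has law $\gamma$ and is a function of $g_1$ and independent noise. For $t\ge2$, the pointer $u_t$ is drawn from $\mathsf K(g_tu_{t-1})$. Every $u_t$ then has law $\gamma$. The noise is a device of the analysis and is independent of the protocol.

For a tuple $S$ of points, let $O_S$ be Haar distributed on the subgroup that fixes each point of $S$. Let $\chi(q)$ be a number such that

$$I(u;\tilde u\mid S)\le\chi(q),\qquad\tilde u\sim\mathsf K(O_Su),\tag{1}$$

for every joint law of $(S,u)$ in which $u\sim\gamma$ and $S$ has fewer than $q$ points.

**Theorem 6.1.** For all integers $q\ge1$ and $r<T$, every $r$-round $H$-protocol satisfies

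$$I(u_{r+1};\Pi)\le H/q+r\,\chi(q).$$

**Corollary 6.2 (Rotations).** Let $\mathbb G=O(m)$. Fix a unit vector $e_0$ and set $e_t=g_te_{t-1}$. Suppose that $m\ge Cr\log2r$ and $H\le c\,m^2/(r\log2r)$. Then for $r<t\le\min\{2r,T\}$, every unit vector $a$ computed by an $r$-round $H$-protocol satisfies $\mathbb E\langle a,e_t\rangle^2\le24^{-2}$.

**Corollary 6.3 (Permutations).** Let $\mathbb G$ be the symmetric group on $[M]$. Set $u_0=1$ and $u_t=g_t(u_{t-1})$. Suppose that $M\ge30L\lceil H\rceil^{2r}$ and $r<T$. Then a list of at most $L$ indices computed by an $r$-round $H$-protocol contains $u_{r+1}$ with probability at most $1/2$.

The proofs are in Appendix D.

**Remark 6.4.** The classical argument keeps the next pointer close to uniform in total variation. This is not possible for rotations, because a message of $H\gg m$ bits can reveal about $H/m$ bits of $ge$ for every $e$ at once. Theorem 6.1 allows a large leak and shows that later rounds do not amplify it.

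## 7 Future Directions

For $p=2$, our bounds do not determine the rate in the window $d^2/(r^3\log2r)\lesssim N\lesssim d^2r^5$. For $p\ge3$, they leave open the range between $d^2$ and $d^p$. The lower bounds also need the dimension to be polynomially larger than the number of rounds. Finally, the hard losses have Hessians of high rank or exponentially long descriptions, so our results do not settle the round complexity of specific losses such as the logistic loss.

## A Appendix of Section 3

### A.1 Proof of Lemma 3.3

We first estimate the average of vectors $\varphi(z_i)$ of Euclidean norm at most 1.

In the two-silo model, each silo publishes its sum plus $\mathcal N(0,(2J/\rho)I)$. This is $(\rho/J)$-zCDP.

In the local model, we use a variant of the randomizer of [DJW13]. User $i$ draws a unit vector $v$ with mean $\varphi(z_i)$. Given a fresh public vector $\xi\sim\mathcal N(0,I)$, the user publishes the bit $b=\mathrm{sign}\langle\xi,v\rangle$, flipped with probability $1/(1+e^{\varepsilon/J})$. This is $(\varepsilon/J)$-DP. The vector $\sqrt{\pi/2}\,b\,\xi/\tanh(\varepsilon/2J)$ has mean $\varphi(z_i)$ and is $O(J/\varepsilon)$-subgaussian in every direction. We average these vectors over the users.

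In both models, composition gives privacy. The error has mean zero and is $O(J/\sqrt N)$-subgaussian in every direction.

A $k$-tensor of operator norm at most 1 has Frobenius norm at most $d^{(k-1)/2}$. Apply the estimator to $\nabla^kf(w,z)/d^{(k-1)/2}$, then rescale and symmetrize. A union bound over $k$-tuples from a $\frac1{2k}$-net of the sphere bounds the operator norm of the error by $CJd^{(k-1)/2}\sqrt{d/N}$, with probability $1-e^{-d}$. ∎

### A.2 Proof of Lemma 3.4

Alice simulates the first half of the dataset and Bob the second. They choose the active records with their private coins. Let $P_g$ be the law of $\Pi$ given $g$, and let $P_0$ be its law when all records equal $z_0$. Since $I(g;\Pi)\le\mathbb E\,\mathrm{KL}(P_g\|P_0)$, it suffices to bound this divergence.

*Two silos.* By group privacy [BS16], changing $k$ records gives KL divergence at most $\rho k^2$. By convexity,

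$$\mathrm{KL}(P_g\|P_0)\le\rho(\theta^2n^2+\theta n)\le2\theta^2N.$$

*Local model.* The probability of a transcript $\pi$ factorizes as $\prod_iQ_i(\pi\mid z_i)$, where $Q_i$ is the probability that user $i$ sends its part of $\pi$. Hence $P_g=P_0\prod_iR_i$, where

$$R_i=1-\theta+\theta\,\frac{Q_i(\pi\mid z)}{Q_i(\pi\mid z_0)}$$

and $z$ is $z_A$ or $z_B$. Privacy gives $|R_i-1|\le\theta(e^\varepsilon-1)$. The measure $P^{(i)}=P_g/R_i$ is the law of $\Pi$ when user $i$ is inactive, so $\mathbb E_{P^{(i)}}R_i=1$. Therefore

$$\mathbb E_{P_g}\log R_i\le\mathbb E_{P^{(i)}}[R_i(R_i-1)]=\mathbb E_{P^{(i)}}(R_i-1)^2\le3\theta^2\varepsilon^2.$$

Summing over $i$ completes the proof. ∎

## B Appendix of Section 4

In the lower bounds, we write $w=(w_0,\dots,w_T)$ with blocks of dimension $m=\lfloor d/(T+1)\rfloor$, and ignore leftover coordinates. Given convex *links* $\Lambda_t(w_{t-1},w_t)$ determined by $g_t$, define

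$$f(w,z_0)=-b\langle e_0,w_0\rangle,\qquad f(w,z_A)=f(w,z_0)+\sum_{t\text{ odd}}\Lambda_t,\qquad f(w,z_B)=f(w,z_0)+\sum_{t\text{ even}}\Lambda_t.\tag{2}$$

The links of one party act on disjoint blocks. We bound the expected excess loss over a random $g$, for each value of the public coins. In this appendix $\theta=1$, so $H=3N$.

### B.1 Proof of Theorem 4.1, Part 1

Let $g_t$ be Haar distributed on $O(m)$, let $e_t=g_te_{t-1}$, and set

$$\Lambda_t=\tfrac18\|w_t-g_tw_{t-1}\|^2.\tag{3}$$

The sum of one party's links has gradient and Hessian of norm at most $1/2$ on $\mathcal W$. Take $T=8r$, $s=T^{-3/2}$ and $b=s/8$. The losses are then quadratics in $\mathcal F_p$, and

$$16\,\ell(w)=\sum_{t=1}^T\|w_t-g_tw_{t-1}\|^2-2s\langle e_0,w_0\rangle.$$

The point with blocks $w_t=(T-t)s\,e_t$ has squared norm at most $s^2T^3=1$. At this point, $16\,\ell=-Ts^2$.

For the output $\hat w$, let $x_t=\langle e_t,\hat w_t\rangle$. Since $g_t$ is orthogonal,

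$$\|\hat w_t-g_t\hat w_{t-1}\|^2\ge(x_{t-1}-x_t)^2\ge2s(x_{t-1}-x_t)-s^2.$$

Keeping only the first $t$ links gives $16\,\ell(\hat w)\ge-2sx_t-ts^2$.

For $r<t\le2r$, apply Corollary 6.2 to the direction of $\hat w_t$. By Cauchy–Schwarz, $\mathbb Ex_t\le\frac1{24}(\mathbb E\|\hat w_t\|^2)^{1/2}$. Since $\|\hat w\|\le1$, the average of $\mathbb Ex_t$ over these $r$ indices is at most $1/(24\sqrt r)$. Thus

$$16\,\mathbb E[\ell(\hat w)-\ell(w^\star)]\ge(T-2r)s^2-\frac{s}{12\sqrt r}=\left(\frac34-\frac{\sqrt8}{12}\right)T^{-2}\ge\frac1{2T^2}.\qquad∎$$

### B.2 Links from a Codebook

Fix $\tau\in(0,1)$ and let $\nu=\tau^2/32$. Set $L=8/\tau^2$ and $M=\lceil30L\lceil3N\rceil^{2r}\rceil$. Suppose that

$$m\ge C\tau^{-4}\big(r\log2N+\log(1/\tau)\big).\tag{4}$$

Then $m>4\nu^{-2}\log M$. By Hoeffding's inequality for random sign vectors, there are unit vectors $h_1,\dots,h_M\in\mathbb R^m$ with $|\langle h_i,h_j\rangle|\le\nu$ for $i\ne j$.

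Let $g_t$ be uniform permutations of $[M]$, let $u_t$ be as in Corollary 6.3, and put $e_t=h_{u_t}$. For a constant $\beta>0$, define the convex links

$$\Lambda_t=2\beta\sum_{j=1}^M\big(\langle h_j,w_{t-1}\rangle-\langle h_{g_t(j)},w_t\rangle-\tau\big)_+^{p+1}.\tag{5}$$

**Lemma B.1.** The following hold for a sufficiently small $\beta$ that depends only on $p$.

1. If $\|v\|\le1$, then at most $L$ indices $j$ satisfy $|\langle h_j,v\rangle|>\tau/2$.
2. On $\mathcal W$, the sum of one party's links has derivatives of orders $1,\dots,p$ of norm at most $1/2$. Its $p$-th derivative is $\frac12$-Lipschitz.
3. With $x_t=\langle e_t,w_t\rangle$, we have $\Lambda_t\ge2\beta(x_{t-1}-x_t-\tau)_+^{p+1}$. Equality holds if $w\in\mathcal W$ and every $w_t$ is a multiple of $e_t$.
4. If $r<T$, the output of a private $r$-round protocol satisfies $\langle e_{r+1},\hat w_{r+1}\rangle\le\tau$ with probability at least $1/2$.

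*Proof.* (1) The Gram matrix of $k$ codewords has norm at most $1+k\nu$. If $k$ indices have the stated property, then $k\tau^2/4\le1+k\nu$, so $k\le L$.

(2) Fix $w,w'\in\mathcal W$ and a link $t$. By Part 1, at most $4L=1/\nu$ of its terms are nonzero at $w$ or at $w'$. The other terms have zero $p$-th derivative at both points. Over the nonzero terms, the Gram matrix of the vectors $a_j=(h_j,-h_{g_t(j)})$ has norm at most 4, because it is a sum of two Gram matrices of distinct codewords.

The $p$-th derivative of $y\mapsto(y-\tau)_+^{p+1}$ is $(p+1)!$-Lipschitz, and $\|a_j\|=\sqrt2$. For unit vectors $v_1,\dots,v_p$, it follows that

$$\big|(\nabla^p\Lambda_t(w)-\nabla^p\Lambda_t(w'))[v_1,\dots,v_p]\big|\le C\beta\|w-w'\|\sum_j|\langle a_j,v_1^{(t)}\rangle\langle a_j,v_2^{(t)}\rangle|\le4C\beta\|w-w'\|\,\|v_1^{(t)}\|\,\|v_2^{(t)}\|.$$

Here the sum is over the nonzero terms, and $v^{(t)}$ is the restriction of $v$ to blocks $t-1$ and $t$. Summing over one party's links and applying Cauchy–Schwarz gives the Lipschitz bound. All derivatives of order at most $p$ vanish at 0, so the other bounds follow by integration.

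(3) For the inequality, keep only the term $j=u_{t-1}$. If every $w_t$ is a multiple of $e_t$, the two inner products in any other term are at most $\nu$ in absolute value. That term vanishes, since $2\nu\le\tau$.

(4) By Part 1, the list $\{j:\langle h_j,\hat w_{r+1}\rangle>\tau\}$ has at most $L$ elements. Apply Lemma 3.4 and Corollary 6.3. ∎

### B.3 Proof of Theorem 4.1, Part 2

Use the links (5) with $T=4(r+1)$, $\tau=s=T^{-3/2}$ and $b=\beta(p+1)s^p$. Condition (4) follows from $d\ge Cr^8\log2N$. By Lemma B.1, the losses are in $\mathcal F_p$.

At the feasible point $w_t=(T-t)s\,e_t$, all links vanish. Hence

$$\ell(w^\star)\le-\beta(4p+4)(r+1)s^{p+1}.$$

For every real $y$, convexity gives $(y-s)_+^{p+1}\ge(p+1)s^py-(2p+1)s^{p+1}$. Apply this to the first $r+1$ links, using Lemma B.1(3), and drop the others. With $x_t=\langle e_t,\hat w_t\rangle$, we obtain

$$\ell(\hat w)/\beta\ge-(p+1)s^px_{r+1}-(2p+1)(r+1)s^{p+1}.$$

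With probability at least $1/2$ we have $x_{r+1}\le s$, and then $\ell(\hat w)\ge-\beta(3p+2)(r+1)s^{p+1}$. The expected excess loss is therefore at least $\beta(r+1)s^{p+1}\ge c\,r^{-(3p+1)/2}$. ∎

### B.4 Proof of Theorem 4.1, Parts 3 and 4

For a 1-smooth convex function on $\mathcal W$, the accelerated stochastic method of [Lan12] has expected excess loss $O(r^{-2}+\sigma/\sqrt r)$ after $r$ unbiased gradient estimates of variance $\sigma^2$. Lemma 3.3 gives $\sigma^2\le Cr^2d/N$. This proves Part 3.

For Part 4, we may assume that $r$ exceeds a large constant. Run Algorithm 1 with $K=\lfloor r/2\rfloor$. It releases $J\le pr$ derivatives. The probability that one of them violates the bound of Lemma 3.3 is at most $pre^{-d}$, which contributes $O(r^{-(3p+1)/2})$ to the expected excess loss. Assume that none does.

**Size of the parameters.** Put $B_t=A_t^{1/(p+1)}$ and $\zeta=\kappa^{-(p-1)/(2p+2)}\ge1$. In iteration $t$ we have $\lambda=\zeta^{-2}B_t^{1-p}$, and

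$$\zeta B_t^p=\sqrt{A_t/\lambda}\le a\le\sqrt{A_t/\lambda}+1/\lambda=\zeta B_t^p+\zeta^2B_t^{p-1}.\tag{6}$$

It follows that $B_{t+1}\le B_t+\zeta$. Hence $A_K\le CK^{(3p+1)/2}$, and $\lambda\ge cK^{-3(p-1)/2}$ in every iteration.

By the assumptions on $N$ and $d$, every gradient error is at most some $\delta\le1/A_K$, and every higher-order error is at most $\lambda/8$. Write $\Delta=\|x'-y\|\le2$, $\lambda'=\lambda+\Delta^{p-1}$ and $G=\nabla\ell(x')$. Taylor's theorem gives

$$E:=\|G-\nabla\phi(x')\|\le\tfrac12\Delta^p+\tfrac12\lambda\Delta+\delta=\tfrac12\lambda'\Delta+\delta.$$

**Potential.** The optimality of $x'$ gives $\langle\nabla\phi(x')+\lambda'(x'-y),w-x'\rangle\ge0$ for all $w\in\mathcal W$. Therefore

$$\begin{aligned}\langle G,x'-w\rangle&\le\tfrac{\lambda'}2\big(\|w-y\|^2-\Delta^2-\|w-x'\|^2\big)+E\|w-x'\|\\&\le\tfrac{\lambda'}2\|w-y\|^2-\tfrac{\lambda'}4\Delta^2+\delta^2/\lambda'.\end{aligned}\tag{7}$$

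Let $\Phi_t=A_t(\ell(x_t)-\ell(w^\star))+\frac12\|v_t-w^\star\|^2$, and take $w=(A_tx_t+av_{t+1})/(A_t+a)$. By convexity, the first term of $\Phi_t$ increases by at most

$$\eta\big[(A_t+a)\ell(x')-A_t\ell(x_t)-a\ell(w^\star)\big]\le\eta(A_t+a)\langle G,x'-w\rangle+\eta a\langle G,v_{t+1}-w^\star\rangle.$$

The projection step gives

$$\eta a\langle G,v_{t+1}-w^\star\rangle\le\tfrac12\|v_t-w^\star\|^2-\tfrac12\|v_{t+1}-w^\star\|^2-\tfrac12\|v_{t+1}-v_t\|^2+2\eta a\delta.$$

Since $\eta\lambda'=\lambda$ and $\lambda a^2=A_t+a$, we have $\eta(A_t+a)\lambda'\|w-y\|^2=\|v_{t+1}-v_t\|^2$. Combining these facts with (7) yields

$$\Phi_{t+1}-\Phi_t\le-\tfrac14A_t\lambda\Delta^2+(\eta a\delta)^2+2\eta a\delta.$$

Now $\Phi_0\le3/2$ and $\sum_t\eta a\delta\le A_K\delta\le1$. Thus $\Phi_K\le9/2$ and $\sum_tA_t\lambda\Delta^2\le18$.

**Growth of $A_t$.** If $\Delta^{p-1}>\lambda$, then $A_t\lambda\Delta^2>\kappa=36/K$. This happens in at most $K/2$ iterations. In every other iteration $\eta\ge1/2$, so (6) gives $A_{t+1}\ge A_t(1+\zeta/(2B_t))$. In such an iteration, $B_{t+1}\ge B_t+c\min\{B_t,\zeta\}$.

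After $O(\log K)$ of these iterations we have $B_t\ge\zeta$, and so $B_K\ge cK\zeta$. Hence $A_K\ge cK^{(3p+1)/2}$. The excess loss is at most $\Phi_K/A_K$, which proves Part 4. ∎

## C Appendix of Section 5

### C.1 Lower Bounds in Theorem 5.1

Use (2) with $b=\mu$ and $T=r+1$, and add $\frac\mu2\|w\|^2$ to every loss. With either the links (3) or the links (5) for $p=2$, the losses are in $\mathcal F_{\rm sc}$. Writing $x_t=\langle e_t,w_t\rangle$, we have

$$\ell(w)\ge\Psi(x):=\frac\mu2\sum_{t=0}^Tx_t^2-\mu x_0+\sum_{t=1}^T\psi_t(x_{t-1}-x_t),$$

with equality at the points $(x_0e_0,\dots,x_Te_T)\in\mathcal W$. For the links (3), $\psi_t(y)=n_ty^2/(8n)$, where $n_t$ is the number of active records that contain link $t$. For the links (5) with $\theta=1$, $\psi_t(y)=\beta(y-\tau)_+^3$.

**The minimizer.** Let $x^\star$ be the unique minimizer of $\Psi$ on $\mathbb R^{T+1}$. Replacing each $x_t$ by $(\min_{j\le t}x_j)_+$ does not increase $\Psi$. So $x^\star$ is nonnegative and nonincreasing.

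Put $\Sigma_t=\sum_{j\ge t}x^\star_j$. Summing the optimality conditions over the coordinates $j\ge t$ gives

$$\Sigma_0=1,\qquad\psi_t'(x^\star_{t-1}-x^\star_t)=\mu\Sigma_t\quad(t\ge1).\tag{8}$$

In particular $\|x^\star\|\le1$, and therefore $w^\star_t=x^\star_te_t$. We will also use

$$\Sigma_{t-1}\le2\Sigma_t+(x^\star_{t-1}-x^\star_t),\qquad\ell(\hat w)-\ell(w^\star)\ge\tfrac\mu2\|\hat w_T-x^\star_Te_T\|^2.\tag{9}$$

**The logarithmic term.** We may assume $1\le r\le\log N$, since $\log(1/\alpha)\le\log N$. Use the links (3) with

$$\theta=\min\left\{1,\frac{c\,d}{\sqrt N\log^2N}\right\}.$$

Then $H=3\theta^2N$ meets the condition of Corollary 6.2. Also, $\theta n\ge\theta\sqrt N$ exceeds a large constant. So with probability at least $0.9$, each half of the dataset has at least $\theta n/4$ active records.

On this event, (8) gives $x^\star_{t-1}-x^\star_t\le4\Sigma_t/\theta$. By (9), $\Sigma_{t-1}\le6\Sigma_t/\theta$, and so $x^\star_T\ge(\theta/6)^T$.

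If $a$ is the direction of $\hat w_T$, then $\|\hat w_T-x^\star_Te_T\|^2\ge(x^\star_T)^2(1-\langle a,e_T\rangle^2)$. By Corollary 6.2, the expected excess loss is at least $c(\theta/6)^{2(r+1)}$. Hence

$$r+1\ge\frac{c\log(1/\alpha)}{\log(6/\theta)}.$$

In the first case of the theorem, $\theta=1$. In the second case, $\log(6/\theta)=O(\log(N/d^2))$.

**The doubly logarithmic term.** Use the links (5) with $p=2$ and $\theta=1$. By (8) and (9), $\Sigma_{t-1}\le\tau+C\sqrt{\Sigma_t}$. The numbers $\bar\Sigma_t=\max\{\Sigma_t,2\tau\}$ therefore satisfy $\bar\Sigma_{t-1}\le C_1\bar\Sigma_t^{1/2}$, for a constant $C_1\ge1$.

If $x^\star_T\le2\tau$, iterating this inequality gives $1\le C_1^2(2\tau)^{2^{-T}}$. That is false for $\tau=\exp(-C2^T)$. With this choice of $\tau$, we thus have $x^\star_T>2\tau$. By Lemma B.1(4) and (9), the expected excess loss is at least $\mu\tau^2/4$, provided that (4) holds.

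Suppose that $2^r\le c\sqrt{\log(1/\alpha)}$. Since $\log(1/\alpha)\le\log N\le\log^2d$, we get $\tau\ge d^{-1/8}$, and so (4) holds. We also get $\mu\tau^2/4>\alpha$. Hence $R(\alpha)=\Omega(\log\log(1/\alpha))$. ∎

### C.2 Upper Bounds in Theorem 5.1

The protocols below release $O(\log N)$ derivatives. By Lemma 3.3, the gradient and Hessian errors are at most

$$\delta_1=C\log(N)\sqrt{d/N}\le c\sqrt\alpha,\qquad\delta_2=C\log(N)\,d/\sqrt N,$$

except on an event that contributes at most $\alpha/2$ to the expected excess loss. Let $\tilde G$ and $\tilde H$ be the estimates at a point $x$, and let $D=\|x-w^\star\|$.

**Gradient steps.** The step $x^+=\mathrm{Proj}(x-\tilde G)$ satisfies $D^+\le(1-\mu)D+\delta_1$, where $D^+=\|x^+-w^\star\|$. By smoothness and the projection inequality, it also satisfies

$$\ell(x^+)-\ell(w^\star)\le\tfrac12D^2-\tfrac12(D^+)^2+\delta_1D^+\le\tfrac12(D^2+\delta_1^2).$$

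It therefore suffices to reach $D\le\sqrt\alpha/2$ and then take one more gradient step. Gradient steps alone do this in $O(\log(1/\alpha))$ rounds.

**Newton steps.** Suppose that $N\ge Cd^2\log^4N$. Then $24\delta_2\le(N/d^2)^{-1/4}$, and $\tilde H\succeq\frac\mu2I$. Let $x^+$ minimize $\langle\tilde G,w-x\rangle+\frac12\langle\tilde H(w-x),w-x\rangle$ over $w\in\mathcal W$. Adding the optimality conditions of $x^+$ and $w^\star$ gives

$$\tfrac\mu2(D^+)^2\le\langle\nabla\ell(w^\star)-\tilde G-\tilde H(w^\star-x),\,x^+-w^\star\rangle\le\big(\tfrac12D^2+\delta_2D+\delta_1\big)D^+.$$

Thus $D^+\le\max\{12D^2,\,24\delta_2D,\,24\delta_1\}$.

A constant number of gradient steps gives $12D\le1/2$. After that, each Newton step squares $12D$, or shrinks $D$ by a factor $(N/d^2)^{1/4}$, or reaches $D\le24\delta_1\le\sqrt\alpha/2$. Before the target is reached, there are $O(\log\log(1/\alpha))$ steps of the first kind and $O(1+\log(1/\alpha)/\log(N/d^2))$ steps of the second kind. ∎

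## D Appendix of Section 6

### D.1 One Step of the Chain

**Lemma D.1.** Let $g$ be Haar distributed on $\mathbb G$, and let $u\sim\gamma$. Suppose that $g$ and $u$ are conditionally independent given a random variable $V$. Draw $v\sim\mathsf K(gu)$ with independent noise. Then

$$I(v;V,u)\le I(u;V)+I(g;V)/q+\chi(q).$$

*Proof.* Given $V$, draw independent copies $u^1,\dots,u^q$ of $u$, independently of $g$. Let $S_i=(u^1,\dots,u^{i-1})$ and $Z_i=(V,S_i,gS_i,u^i)$.

Let $P_i$ be the law of $gu^i$ given $Z_i$. Let $Q_i$ be the law of $gO_{S_i}u^i$ given $Z_i$. Equivalently, $Q_i$ is the law of $g'u^i$, where $g'$ is Haar distributed conditionally on $g'S_i=gS_i$.

*Step 1: for some $i$, the laws $P_i$ and $Q_i$ are close.* Condition on $V$ and $u^1,\dots,u^q$. Compare the law of $(gu^1,\dots,gu^q)$ with the law it would have if $g$ were Haar distributed under this conditioning. By data processing, the expected KL divergence between them is at most $I(g;V)$. By the chain rule, it equals $\sum_i\mathbb E\,\mathrm{KL}(P_i\|Q_i)$. Fix an index $i$ with

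$$\mathbb E\,\mathrm{KL}(P_i\|Q_i)\le I(g;V)/q.\tag{10}$$

*Step 2: an exact decomposition.* The measure $Q_i$ is the average of $P_i$ over the subgroup that fixes $gS_i$. Since $\mathsf K$ commutes with the action, $\mathsf KQ_i$ is the corresponding average of $\mathsf KP_i$. The density $d(\mathsf KQ_i)/d\gamma$ is invariant under that subgroup, so its logarithm has the same mean under $\mathsf KP_i$ and under $\mathsf KQ_i$. Therefore

$$\mathrm{KL}(\mathsf KP_i\|\gamma)=\mathrm{KL}(\mathsf KP_i\|\mathsf KQ_i)+\mathrm{KL}(\mathsf KQ_i\|\gamma)\le\mathrm{KL}(P_i\|Q_i)+\mathrm{KL}(\mathsf KQ_i\|\gamma).\tag{11}$$

*Step 3: the symmetrized term.* Let $\tilde u\sim\mathsf K(O_{S_i}u^i)$. The measure $\mathsf KQ_i$ is the image under $g$ of the law of $\tilde u$ given $(S_i,u^i)$. Since $g$ preserves $\gamma$,

$$\mathbb E\,\mathrm{KL}(\mathsf KQ_i\|\gamma)=I(u^i;\tilde u\mid S_i)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\tilde u\mid S_i)\,\|\,\gamma\big).$$

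The first term is at most $\chi(q)$. For fixed $S_i$, the channel from $u^i$ to $\tilde u$ preserves $\gamma$. So the second term is at most $I(u^i;S_i)$. This is at most $I(u;V)$, because $u^i$ and $S_i$ are independent given $V$.

Finally, $(V,g,u^i)$ has the same law as $(V,g,u)$. Convexity of KL divergence gives $I(v;V,u)\le\mathbb E\,\mathrm{KL}(\mathsf KP_i\|\gamma)$. Combining this with (10), (11) and Step 3 proves the lemma. ∎

### D.2 Proof of Theorem 6.1

Assign to each party its group elements, its private coins, and the noise used to generate $u_t$ for each $g_t$ that it holds. The variables of the two parties are independent. They remain conditionally independent whenever we reveal a function of one party's variables and of what was revealed earlier. This is the usual rectangle property.

Let $\mathcal H_t$ consist of $u_1,\dots,u_t$ and the messages of the first $t$ rounds. Put $k_t=I(u_{t+1};\mathcal H_t)$, so that $k_0=0$.

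Fix $t<r$. Call the holder of $g_{t+2}$ the first party, and the holder of $g_{t+1}$ the second. Pass from $\mathcal H_t$ to $\mathcal H_{t+1}$ by revealing, in order:

1. the first party's message in round $t+1$;
2. the pointer $u_{t+1}$;
3. the second party's message in round $t+1$.

Let $V$ consist of $\mathcal H_t$ and the first of these items. Given $\mathcal H_t$, the pointer $u_{t+1}$ is a function of the second party's variables. The rectangle property now gives three facts:

- $I(u_{t+1};V)=k_t$;
- $u_{t+1}$ and $g_{t+2}$ are independent given $V$;
- the third item is independent of $u_{t+2}$ given $(V,u_{t+1})$.

By Lemma D.1,

$$k_{t+1}=I(u_{t+2};V,u_{t+1})\le k_t+I(g_{t+2};V)/q+\chi(q).$$

The variable $V$ is a function of $\Pi$, of $g_1,\dots,g_{t+1}$, and of noise that is independent of $(g,\Pi)$. Hence $I(g_{t+2};V)\le I(g_{t+2};\Pi\mid g_1,\dots,g_{t+1})$. By the chain rule, these terms sum over $t$ to at most $I(g;\Pi)\le H$. Therefore $I(u_{r+1};\Pi)\le k_r\le H/q+r\chi(q)$. ∎

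### D.3 Proof of Corollary 6.2

Take $\gamma=\mathcal N(0,I_m)$ and $\sigma^2=1/(4r)$. For independent standard Gaussian vectors $\xi_t$, set

$$u_1=\|\xi_1\|e_1,\qquad u_t=\sqrt{1-\sigma^2}\,g_tu_{t-1}+\sigma\xi_t.$$

We first verify (1). Let $P$ be the projection onto the span of $S$. Then $O_Su=Pu+\|u-Pu\|\,\omega$, where $\omega$ is a uniform unit vector orthogonal to $S$, independent of $u$ given $S$. Conditioning on $\omega$ can therefore only increase $I(u;\tilde u\mid S)$. Given $(S,\omega)$, the signal lies in a known subspace of dimension at most $q$. Its overall mean power is at most $m$. The capacity formula for Gaussian channels and Jensen's inequality allow us to take

$$\chi(q)=\frac q2\log\Big(1+\frac{4rm}q\Big).$$

Fix $t$ with $r<t\le\min\{2r,T\}$, and pad the protocol with empty rounds so that it has $t-1$ rounds. Let $c_0>0$ be any constant. Take $q=\lfloor c_1m/(r\log2r)\rfloor$, with $c_1$ small enough that $2r\chi(q)\le c_0m$. If the constant in the assumption on $H$ is small enough, then $H/q\le c_0m$ as well. Theorem 6.1 gives $I(u_t;\Pi)\le2c_0m$.

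For a fixed unit vector $a$, we have $\mathbb E_\gamma\exp(\langle a,u\rangle^2/4)=\sqrt2$. For $a$ computed from $\Pi$, the Donsker–Varadhan inequality therefore gives

$$\mathbb E\langle a,u_t\rangle^2\le4I(u_t;\Pi)+2.$$

On the other hand, given $(g,\Pi,\xi_1)$, the vector $u_t$ has mean $(1-\sigma^2)^{(t-1)/2}\|\xi_1\|e_t$. Since $(1-\sigma^2)^{t-1}\ge1/2$, we get $\mathbb E\langle a,u_t\rangle^2\ge\frac m2\mathbb E\langle a,e_t\rangle^2$.

Thus $\mathbb E\langle a,e_t\rangle^2\le16c_0+4/m$. This is at most $24^{-2}$ for suitable constants. ∎

### D.4 Proof of Corollary 6.3

Let $\gamma$ be uniform on $[M]$, and let $\mathsf K$ be the identity. Given $S$, the law of $O_Su$ depends only on the orbit of $u$ under the subgroup that fixes $S$. There are at most $q$ such orbits, so we may take $\chi(q)=\log q$.

With $q=\lceil H\rceil$, Theorem 6.1 gives $I(u_{r+1};\Pi)\le1+r\log\lceil H\rceil$. By Fano's inequality for lists, the list contains $u_{r+1}$ with probability at most

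$$\frac{1+r\log\lceil H\rceil+\log2}{\log(M/L)}\le\frac12.\qquad∎$$
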